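# Pseudo-Signals as Controls: When Are the t-Ratios of the Final OCMT Regression Valid?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one covariate at a time multiple testing (OCMT) procedure ends with a least squares regression. We ask whether its conventional t-ratios can be trusted when signals may be arbitrarily weak. We assume i.i.d. Gaussian observations, polynomially decaying covariances with eigenvalues bounded away from zero, and $\ln n\asymp\ln T$. The coefficients have bounded Euclidean norm and $\ell_1$ norm $o(\sqrt{\ln n})$. Call a t-ratio generically valid if it is asymptotically standard normal outside a vanishing set of values of a fixed group of coefficients, uniformly in the others. We give a necessary and sufficient condition on the covariance matrix for generic validity, and show that the $\ell_1$ bound is sharp for independent covariates when $n\ge T$. The result is due to the pseudo-signals that OCMT retains. When the covariate of interest belongs to the group and is partially correlated with one outside it, no exact selection rule is generically valid.

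## 1. Introduction

Applied researchers routinely select regressors and then report standard errors as if the model had been fixed in advance. Leeb and Pötscher (2005, Econometric Theory) showed why this can fail. A coefficient of order $T^{-1/2}$ is too small to be detected, but omitting it can shift the other t-ratios.

### The inference problem

Chudik, Kapetanios and Pesaran (2018, Econometrica; CKP) propose OCMT and suggest using its final regression for inference. Their theory has finitely many signals, all much larger than $T^{-1/2}$.

OCMT also retains *pseudo-signals*, which have zero coefficients but are correlated with signals. These are usually counted as a cost. Yet they are the covariates whose omission would matter if their coefficients were small rather than zero. Does retaining them protect the final regression?

### Earlier approaches

- **Strong signals.** Chudik, Pesaran and Sharifvaghefi (2024, arXiv:2312.15494) study single-stage OCMT under a minimum signal condition. Their rate is $\sqrt T$ only for a fixed number of pseudo-signals. Kapetanios, Sarafidis and Ventouri (2026, arXiv:2602.19705) design a variant that excludes pseudo-signals, with a pointwise oracle limit for a fixed number of signals.
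- **A different target.** Berk et al. (2013, Ann. Statist.) and Lee and Taylor (2014, arXiv:1402.5596) adjust the intervals and cover coefficients of the selected submodel. Zhao, Witten and Shojaie (2021, Statist. Sci.) justify unadjusted intervals after the Lasso. Their target is also the submodel, and their conditions make the selected set asymptotically deterministic.
- **A different estimator.** Double selection (Belloni, Chernozhukov and Hansen, 2014, REStud) and the debiased Lasso (Zhang and Zhang, 2014, JRSS; van de Geer et al., 2014, Ann. Statist.) cover the true coefficient. They use an auxiliary regression and typically allow $o(\sqrt T/\ln n)$ signals. Javanmard and Montanari (2018, Ann. Statist.) allow more when the precision matrix is sparse.

### This paper

We leave both the procedure and its standard errors unchanged, and the target is the true coefficient. We impose neither sparsity nor a minimum signal size. As many as $o(\sqrt T)$ signals may be of the order of the detection threshold, so the selected set can remain random in the limit. For Gaussian, weakly correlated covariates (Assumptions 1–3) we prove the following.

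- The OCMT estimate has the same first-order expansion as a debiased estimator, under two explicit conditions on the net effects (Theorem 1).
- Generic validity holds if and only if one tail condition links correlations to partial correlations (Theorem 2).
- For independent covariates and $n\ge T$, the bound $o(\sqrt{\ln n})$ on the $\ell_1$ norm cannot be relaxed (Theorem 3).

We do not claim that OCMT improves on estimators designed for inference. We determine when, in this setting, the regression it already reports needs no correction.

## 2. Net Effects and the Final Regression

The data generating process is
$$y_t=\sum_{j=1}^n\beta_jx_{jt}+u_t,\qquad t=1,\dots,T.$$
We omit the intercept. For our data, demeaning amounts to dropping one observation and rescaling the t-ratios by $1+O(1/T)$.

Let $M_S$ project off the covariates in $S$, and let $r_j(S)$ be the cosine of the angle between $M_Sx_j$ and $M_Sy$. The t-ratio used by OCMT is
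$$t_j(S)=\sqrt T\,r_j(S)\big/\sqrt{1-r_j(S)^2}.$$
Stage 1 selects $S_1=\{j:|t_j(\emptyset)|>c\}$. Each later stage adds to the current set $S$ every $j$ with $|t_j(S)|>c^*$. The procedure stops when a stage adds nothing, or when a regression is undefined.

Write $\hat S$ for the final set and $\tilde\beta$ for least squares on $\hat S$, padded with zeros. Fix a covariate $i$. Its conventional standard error is given by
$$\mathrm{se}_i^2=T^{-1}y'M_{\hat S}y\big/x_i'M_{\hat S\setminus\{i\}}x_i .$$
We measure the error of conventional inference by
$$D_T(\beta)=\sup_z\Big|\Pr\big(i\in\hat S,\ (\tilde\beta_i-\beta_i)/\mathrm{se}_i\le z\big)-\Phi(z)\Big|.$$

The net effect of covariate $j$ is $\theta_j=\sum_l\sigma_{jl}\beta_l$, where $\sigma_{jl}=\mathrm{Cov}(x_{jt},x_{lt})$. Put
$$s_y^2=\mathrm{Var}(y_t),\qquad \zeta_j=\sqrt T\,|\theta_j|/s_y,\qquad \lambda=\sqrt{2\ln n},\qquad \tau=\lambda/\sqrt T .$$
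Thus $\zeta_j$ is the net effect on the scale of a t-ratio, and $\tau$ is the order of the detection threshold.

## 3. The OCMT Approach: Assumptions

**Assumption 1.** The vectors $(u_t,x_{1t},x_{2t},\dots)$ are i.i.d. centred Gaussian. The error is independent of the covariates and has variance $\sigma^2>0$. The fixed infinite matrix $\Sigma=(\sigma_{jl})$ has unit diagonal, satisfies $\Sigma\succeq\mu I$ for some $\mu>0$, and obeys
$$|\sigma_{jl}|\le C(1+|j-l|)^{-\nu}\quad\text{for some }\nu>1.$$

**Assumption 2.** As $T\to\infty$, $\ln n\asymp\ln T$. The critical values are $c=\Phi^{-1}(1-p/(2n^\delta))$ and $c^*=\Phi^{-1}(1-p/(2n^{\delta^*}))$, with $0<p<1$ and $\delta^*>\delta\ge1$ fixed.

**Assumption 3.** $\|\beta\|_2\le B$ and $\|\beta\|_1\le K$, where $B>0$ is fixed and $1\le K=K_T=o(\lambda)$.

Write $\Sigma^{-1}=(\omega_{jl})$. Throughout, "w.h.p." means with probability tending to one uniformly in $\beta$. Constants $C$ and all order symbols are also uniform.

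### Discussion of the assumptions

- Assumption 1 is stronger than CKP's distributional assumptions. The investigator need not know the ordering of the covariates.
- Assumption 2 includes the choice $(\delta,\delta^*)=(1,2)$ used in CKP's simulations. We use only $c/\lambda\to\sqrt\delta$ and $c^*/\lambda\to\sqrt{\delta^*}$.
- Lemma 1 below gives $\|\theta\|_1\asymp\|\beta\|_1$. Assumption 3 therefore replaces bounded absolute summability of net effects, which CKP invoke, by a slowly growing bound.

## 4. Theoretical Results

**Proposition 1.** *Under Assumptions 1–3, w.h.p.*
$$|\hat S|\le CK/\tau,\qquad\|\tilde\beta-\beta\|_\infty\le C\tau,\qquad\|\tilde\beta-\beta\|_1\le CK,$$
*and $T^{-1}y'M_{\hat S}y=\sigma^2+o(1)$.*

### Theorem 1: the distribution of the final estimate

Define
$$A_T=\lambda\sum_{j\le n:\ \zeta_j<3c}|\omega_{ij}|,\qquad N_T=\sum_{j\le n:\ |\zeta_j-c|\le c/2}e^{-(\zeta_j-c)^2/4}.$$
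The first quantity measures the controls for $x_i$ that stage 1 might miss. The second is a weighted count of borderline covariates.

**Theorem 1.** *Under Assumptions 1–3, consider any sequence of coefficient vectors with $A_T\to0$ and $\tau N_T\to0$. Then $\Pr(i\in\hat S)\to1$,*
$$\sqrt T(\tilde\beta_i-\beta_i)=T^{-1/2}\sum_{t=1}^T\Big(\sum_{l\ge1}\omega_{il}x_{lt}\Big)u_t+o_p(1)\ \to_d\ N(0,\sigma^2\omega_{ii}),$$
*and $T\,\mathrm{se}_i^2\to_p\sigma^2\omega_{ii}$. In particular, $D_T\to0$.*

**Example.** CKP's Design V has $\sigma_{jl}=2^{-|j-l|}$ and $\beta_j=j^{-2}$, so every covariate is a signal. Here $\Sigma^{-1}$ is tridiagonal and $\theta_j\asymp j^{-2}$. Hence $A_T=0$ eventually and $N_T=O(\tau^{-1/2})$. Conventional intervals are asymptotically correct for every fixed $i$, although OCMT misses almost all the signals.

### Theorem 2: generic validity

We cannot have $D_T\to0$ everywhere, since $x_i$ is not selected at $\beta=0$. Fix a finite nonempty set $H$, such as $\{i\}$. Write $\beta=(b,\gamma)$ with $b=\beta_H$. Call the t-ratio of $x_i$ **generically valid** if
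$$\sup_{\|\gamma\|_2\le B,\ \|\gamma\|_1\le K}\ \int_{[-B,B]^H}D_T(b,\gamma)\,db\to0 .$$
Equivalently, $D_T$ is small outside a set of values of $b$ whose measure vanishes uniformly in $\gamma$. That set may depend on $\gamma$ and $T$. Bühlmann, Kalisch and Maathuis (2010, Biometrika) used generic coefficients in a related way for selection.

Define
$$\rho_j=\max_{h\in H}|\sigma_{jh}|,\qquad G(\varepsilon)=\sum_{j\ge1:\ \rho_j\le\varepsilon}|\omega_{ij}|.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $1\le K=o(\lambda)$. The t-ratio of $x_i$ is generically valid if and only if*
$$G(\varepsilon)\sqrt{\ln(1/\varepsilon)}\to0\quad\text{as }\varepsilon\downarrow0.\tag{G}$$

Condition (G) concerns only the covariates. Suppose row $i$ of $\Sigma^{-1}$ has finitely many nonzero entries. Then (G) says that $x_i$, and each covariate partially correlated with it, is correlated with some member of $H$.

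**Examples.**

1. If $\sigma_{jl}=\varrho^{|j-l|}$ with $0<|\varrho|<1$, then (G) holds for all $i$ and $H$. This includes tests of $\beta_i=0$ for a pseudo-signal $i\notin H$.
2. If all partial correlations are nonnegative and $i\in H$, then (G) holds. A Neumann series shows that $\Sigma$ has nonnegative entries, so $(\Sigma^{-1}\Sigma)_{ij}=0$ gives $|\omega_{ij}|\le\omega_{ii}\sigma_{ij}$ for $j\neq i$. Lemma 1 then gives $G(\varepsilon)=O(\varepsilon^{1-1/\nu})$.
3. Let $x_{2t}=(x_{1t}+x_{3t}+e_t)/\sqrt3$, where $e_t$ and the other covariates are independent standard normals. Take $i=1$ and $H=\{1\}$. Then $\rho_3=0$ and $\omega_{13}=1$, so (G) fails. Here the pseudo-signal $x_2$ is a collider, and retaining it does harm.

The next result is the Leeb–Pötscher argument in our notation. It shows that exact selection would forfeit the protection in Example 1.

**Proposition 2.** *Let Assumption 1 hold, let $i\in H$, and suppose $\omega_{ij}\ne0$ for some $j\notin H$. Suppose a rule selects exactly $H$ with probability tending to one at each $(b,0)$ with all $b_h\ne0$. Then its post-selection t-ratio for $x_i$ is not generically valid.*

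### Theorem 3: the $\ell_1$ bound is sharp

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\Sigma=I$, $\sigma=1$ and $n\ge T$, and take $i=1$, $H=\{1\}$. There is $\kappa_0>0$ with the following property. For $0<\kappa\le\kappa_0$ and $0<|b|\le\kappa_0$, put $N=\lfloor\kappa\sqrt T\rfloor$ and*
$$\beta_1=b,\qquad\beta_{j+1}=\frac{2cj}{N\sqrt T}\quad(1\le j\le N),$$
*with all other coefficients zero. Then*
$$(\tilde\beta_1-b)/\mathrm{se}_1\to_dN\big(-\tfrac12\kappa b\sqrt{1+b^2},\,1\big).$$
*Consequently, in this design and for $K\ge1$, generic validity holds if and only if $K=o(\sqrt{\ln n})$.*

## 5. Main Intuition behind the Theoretical Results

- **Stage 1 finds the controls.** As $b$ varies, $\theta_j$ moves at speed $\rho_j$. So covariate $j$ is at risk of omission only on a set of measure $O(\tau/\rho_j)$. The stopping rule bounds every coefficient error by $C\tau$. Together these facts lead to (G).
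- **Later stages add no selection bias.** Once $x_l$ is selected, they see only the data projected off $x_l$. For Gaussian data, that projection is independent of the cross-products with $x_l$. Bellec and Zhang (2022, Bernoulli) use a similar conditioning for the Lasso.
- **Stage 1 adds a bias of order $\tau$ per borderline covariate.** This follows from Stein's identity with jump terms, as in Tibshirani (2015, Statist. Sinica). At most $CK/\tau$ covariates have net effects of order $\tau$. Varying $b$ moves $s_y$, so on average only a fraction $O(1/\lambda)$ of them are borderline. The resulting bias in the t-ratio is $O(K/\lambda)$.

## 6. Conclusion

For Gaussian, weakly correlated covariates and coefficients satisfying Assumption 3, the final OCMT regression gives generically valid inference exactly under (G). Pruning its pseudo-signals can destroy this property. The results are asymptotic, and the bound $K/\lambda$ shrinks slowly. Non-Gaussian data, serial dependence and strong common factors remain open.

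## Background: Lemmas and Proofs

Let $\Sigma_n$ be the leading $n\times n$ block of $\Sigma$. Give $u$ the index 0, and let $\Delta$ be the sample second moment matrix of $(u,x_1,\dots,x_n)$ minus its expectation. We use two published results.

- **Jaffard (1990, Ann. Inst. H. Poincaré C).** If a boundedly invertible matrix on $\ell_2(\mathbb Z)$ has entries $O((1+|j-l|)^{-\nu})$ with $\nu>1$, then so does its inverse.
- **Sample covariances** (Vershynin, 2018, *High-Dimensional Probability*, §4.7). For a fixed set $L$ and $\sqrt{|L|/T}+x\le1$,
$$\Pr\big(\|\Delta_{LL}\|>C(\sqrt{|L|/T}+x)\big)\le2e^{-Tx^2}.\tag{1}$$

### B.1 Population regressions

For $S\subset\{1,\dots,n\}$, write the population residual of $x_{jt}$ on $S$ as $a_j(S)'x_t$, and that of $y_t$ as $u_t+a(S)'x_t$. Let $\sigma_{jl}(S)$ be the conditional covariances and $v(S)$ the residual variance of $y_t$. The conditional net effects are $\theta(S)=\Sigma_na(S)$. For $j\notin S$ we have $\mu\le\sigma_{jj}(S)\le1$. Also $\sigma^2\le v(S)\le C$.

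**Lemma 1.** *There is an array $w_{jl}=C(1+|j-l|)^{-\nu}$ that bounds $|\omega_{jl}|$, $|(\Sigma_{SS}^{-1})_{jl}|$, $|a_j(S)_l|$ and $|\sigma_{jl}(S)|$ for all $S$. With $m_l=\sum_jw_{lj}|\beta_j|$,*
$$|a(S)_l|\le m_l,\qquad|\theta_l(S)|\le m_l,\qquad\|m\|_1\le C\|\beta\|_1,\qquad\|m\|_2\le C\|\beta\|_2.$$

*Proof.* Jaffard's theorem applied to $I\oplus\Sigma$ bounds $\omega_{jl}$.

For each finite $S$, embed $\Sigma_{SS}$ in an identity matrix of order $\max S$, keeping its original row and column positions. Place these countably many matrices along the diagonal of one infinite matrix. Jaffard's theorem now bounds all the $\Sigma_{SS}^{-1}$ with one constant.

The decay class is closed under products, which handles $a_j(S)$ and $\sigma_{jl}(S)$. The rest follows by linearity in $\beta$ and the bounded row and column sums of $w$. ∎

### B.2 The first stage

Given $y$, covariate $j$ passes stage 1 when $x_j$ lies in a double cone $\mathcal C(y)\subset\mathbb R^T$. Let $\varphi_{j|y}$ be the conditional density of $x_j$, and put
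$$\Gamma_j=E\int_{\partial\mathcal C(y)}\varphi_{j|y}\,d(\text{area}),\qquad F=\{j\le n:\zeta_j\ge3c\}.$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, with $\|\beta\|_2=O(1)$ and $\|\beta\|_1=O(\lambda)$. There is $\varepsilon_1>0$ such that, for large $T$:*

*(a) each $j$ with $\zeta_j\le\varepsilon_1\lambda$ belongs to $S_1$ with probability at most $n^{-1/2}$, and w.h.p. at most $T^{1/4}$ such indices do;*

*(b) w.h.p. $F\subset S_1$;*

*(c) $\Gamma_j\le C$ and $\tau\sum_j\Gamma_j\le C\tau N_T+o(1)$.*

*Proof.* Given $y$, we have $x_j\sim N(\theta_jy/s_y^2,\psi_jI_T)$, where $\psi_j=1-\zeta_j^2/T\ge\sigma^2/s_y^2$. Splitting $x_j$ along and across $y$ gives
$$t_j(\emptyset)=(Z\pm\bar\zeta_j\chi_0)/\chi_j,\qquad\bar\zeta_j=\zeta_j/\sqrt{\psi_j}.$$
Here $Z\sim N(0,1)$, $T\chi_0^2\sim\chi^2_T$ and $T\chi_j^2\sim\chi^2_{T-1}$ are independent. With $\phi$ the standard normal density, the coarea formula gives
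$$\Gamma_j=\psi_j^{-1/2}(1+c^2/T)^{1/2}\,E\big[\phi(c\chi_j-\bar\zeta_j\chi_0)+\phi(c\chi_j+\bar\zeta_j\chi_0)\big].$$

Outside an event of probability $n^{-2}$, both $\chi_0$ and $\chi_j$ are $1+O(\tau)$. Also $\bar\zeta_j\ge\zeta_j$, and $\bar\zeta_j=\zeta_j+o(1)$ when $\zeta_j\le c$. Define
$$g_j=C\exp\{-\tfrac12(1-o(1))(|\zeta_j-c|-1)_+^2\}+Cn^{-2}.$$
Then $g_j$ bounds $\Gamma_j$. It also bounds $\Pr(j\in S_1)$ when $\zeta_j\le c$, and $\Pr(j\notin S_1)$ when $\zeta_j\ge c$.

Choose $\varepsilon_1\le1/4$ with $n^{1-(1-\varepsilon_1)^2}\le T^{1/16}$. For $\zeta_j\le\varepsilon_1\lambda$ we have $g_j\le n^{-(1-\varepsilon_1)^2+o(1)}$, and these terms sum to at most $T^{1/8}$. Markov's inequality gives (a).

For $j\in F$ we have $g_j=O(n^{-2})$, which gives (b).

For (c), at most $C\|\beta\|_1/\tau$ indices have $\zeta_j>\varepsilon_1\lambda$. Those with $|\zeta_j-c|>c/2$ have $g_j\le n^{-1/4+o(1)}$. The remaining ones contribute at most $CN_T+o(1)$ to $\sum_j\Gamma_j$. ∎

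### B.3 The later stages

**Lemma 3.** *Under Assumptions 1–3 there is $\varepsilon_0>0$ with the following property. Put $I_0=\{j:m_j>\varepsilon_0\tau\}$ and $I_1=I_0\cup S_1$. Then w.h.p. $|I_1|\le CK/\tau$, all entries of $\Delta$ are $O(\tau)$, and for all $S\subset I_1$ and $j\notin S$:*

*(a) $T^{-1}x_j'M_Sy$, $T^{-1}x_j'M_Sx_j$ and $T^{-1}y'M_Sy$ are within $C\tau$ of $\theta_j(S)$, $\sigma_{jj}(S)$ and $v(S)$, respectively;*

*(b) if $|\theta_j(S)|\le\varepsilon_0\tau$, then $|t_j(S)|<c^*$.*

*In particular, $\hat S\subset I_1$ w.h.p.*

*Proof.* Take $\varepsilon_0\le\sigma\varepsilon_1$. Then $|I_0|\le CK/\tau=o(\sqrt T)$, and Lemma 2(a) gives $|S_1\setminus I_0|\le T^{1/4}$ w.h.p.

*Blocks.* We use the block decomposition of Candès, Romberg and Tao (2006, CPAM). Order the indices by decreasing $m_j$ and cut them into blocks $L_0,L_1,\dots$ of size $s=\lceil\lambda K\rceil=o(\ln n)$. Then
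$$\sum_{r\ge1}\|m_{L_r}\|_2\le\|m\|_1/\sqrt s=o(1).\tag{2}$$
Add index 0 to $L_0$ and define $\|z\|_*=\sum_r\|z_{L_r}\|_2\le\|z\|_1$. Put $\bar a(S)=(1,a(S)')'$, and give $a_j(S)$ a zero in position 0. Both vectors have bounded $\|\cdot\|_*$ norm. Let $W_j=\{l\ge1:|l-j|\le\lambda\}$.

Apply (1) with $x=2\tau$ to all unions of two blocks or windows $W_j$. Apply it again, with $x=T^{-1/3}$, to all unions of $I_0$, one block and at most $T^{1/4}$ further indices. By union bounds, w.h.p. $\|\Delta_{W_jL_0}\|\le C\tau$, $\|\Delta_{I_1I_1}\|=o(1)$, and for all vectors
$$|z_1'\Delta z_2|\le C\tau\|z_1\|_*\|z_2\|_*,\qquad\|(\Delta z)_{I_1}\|_2\le o(T^{-1/4})\|z\|_*.\tag{3}$$

*Part (a).* Population residuals are uncorrelated with the covariates in $S$. So for $z_1,z_2\in\{a_j(S),\bar a(S)\}$, the sample partial moment minus its population counterpart is
$$z_1'\Delta z_2-(\Delta z_1)_S'(\Sigma_{SS}+\Delta_{SS})^{-1}(\Delta z_2)_S.\tag{4}$$
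By (3), the first term is $O(\tau)$ and the second is $o(T^{-1/2})$.

*Part (b).* Let $z_1$ be $a_j(S)/\sqrt{\sigma_{jj}(S)}$ restricted to $W_j$. Let $z_2$ be $\bar a(S)/\sqrt{v(S)}$ restricted to $L_0$. By Lemma 1 and (2), the discarded parts have $\|\cdot\|_*$ norm $o(1)$. Hence, by (3) and (4),
$$r_j(S)=(1+o(1))\Big\{\frac{\theta_j(S)}{\sqrt{\sigma_{jj}(S)v(S)}}+z_1'\Delta z_2+o(\tau)\Big\}.$$

Fix $j$, and let $S$ range over all sets with $j\notin S$ and $|\theta_j(S)|\le\varepsilon_0\tau$. The pairs $(z_1,z_2)$ form a bounded deterministic set in dimension $o(\ln n)$. For any fixed $\varepsilon>0$, this set contains an $\varepsilon$-net with $n^{o(1)}$ points.

At each net point, the two linear combinations have variances $1+o(1)$ and covariance $o(1)$. For fixed $\kappa\in(1,\sqrt{\delta^*})$, Bernstein's inequality therefore gives
$$\Pr(|z_1'\Delta z_2|>\kappa\tau)\le n^{-\kappa^2+o(1)}.$$
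This is small enough for a union bound over $j$ and the nets. Passing from the nets to all pairs costs $C\varepsilon\tau$. Thus w.h.p.
$$|t_j(S)|\le\big\{\kappa+C\varepsilon+\varepsilon_0/(\sigma\sqrt\mu)+o(1)\big\}\lambda,$$
which is below $c^*$ when $\varepsilon$ and $\varepsilon_0$ are small.

Finally, $j\notin I_1$ implies $|\theta_j(S)|\le m_j\le\varepsilon_0\tau$. Induction over the stages gives $\hat S\subset I_1$. ∎

**Proof of Proposition 1.** Lemma 3 gives the bound on $|\hat S|$. At termination, $|t_j(\hat S)|\le c^*$ for all $j\notin\hat S$, so Lemma 3(a) gives $\|\theta(\hat S)\|_\infty\le C\tau$. By Lemma 1, $a(\hat S)=\Sigma_n^{-1}\theta(\hat S)$ satisfies the same bound.

The vector of population regression coefficients on $\hat S$ is $\beta-a(\hat S)$. For $j\in\hat S$, apply Lemma 3(a) with $S=\hat S\setminus\{j\}$. It shows that $\tilde\beta_j$ is within $C\tau$ of the corresponding population coefficient. Hence
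$$\|\tilde\beta-\beta\|_\infty\le C\tau,\qquad\|\tilde\beta-\beta\|_1\le C\tau|\hat S|+K\le CK.$$
Also $0\le v(\hat S)-\sigma^2\le C\|a(\hat S)\|_\infty\|m\|_1\le CK\tau\to0$. ∎

### B.4 Proof of Theorem 1

**Lemma 4.** *Let $\xi\sim N(0,V)$ with $V$ nonsingular, and let $p_j$ be the density of $\xi_j$. For finite sets $\mathcal Z_j\subset\mathbb R$, let the vector function $f$ be constant on each open cell cut out by the hyperplanes $\xi_j=z$, $z\in\mathcal Z_j$. If $f'Vf\le s^2$ with $s>0$, and $|(Vf)_j|\le\kappa_j$, then*
$$E|f(\xi)'\xi|\le2s+2\sum_j\kappa_j\sum_{z\in\mathcal Z_j}p_j(z).$$

*Proof.* Let $h(x)=\max(-1,\min(1,x/s))$, so that $|x|\le s+xh(x)$. Let $\varphi$ be the density of $\xi$. Within a cell,
$$\operatorname{div}\{Vf\,h(f'\xi)\varphi\}=\{f'Vf\,h'(f'\xi)-f'\xi\,h(f'\xi)\}\varphi .$$
Integrate over each cell and sum. The first term on the right contributes at most $s$. The total flux through each side of the hyperplane $\xi_j=z$ is at most $\kappa_jp_j(z)$ in absolute value. ∎

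Put $d=\beta-\tilde\beta$. Let $\mathcal E$ be the event on which Proposition 1, Lemma 2(b) and Lemma 3 hold. On $\mathcal E$ we have $\|d\|_2^2\le CK\tau$. Since $\omega_{ii}\ge1$ and $A_T\to0$, eventually $i\in F$.

*Step 1: one normal equation.* Fix $l\in F$ and set $q=x_l/\|x_l\|$. Let $\tilde X$ have columns $x_j-\sigma_{jl}x_l$ for $j\ne l$. On $\mathcal E$, the equation $x_l'(u+Xd)=0$ reads
$$-(\Sigma d)_l=\frac{x_l'u}{\|x_l\|^2}+\frac{q'\tilde Xd_{-l}}{\|x_l\|}.\tag{5}$$
We show that $E\big[|q'\tilde Xd_{-l}|\,1_{\mathcal E}\big]\to0$ uniformly in $l\in F$.

Put $\tilde y=y-\theta_lx_l$ and $\alpha=\theta(\{l\})_{-l}/v(\{l\})$. Gaussian regression gives $\tilde X=\tilde y\alpha'+Z$. Here $Z$ is independent of $(x_l,y)$ and has i.i.d. $N(0,V)$ rows, where
$$V=\big(\sigma_{jk}(\{l\})\big)_{j,k\ne l}-v(\{l\})\,\alpha\alpha'$$
is nonsingular. Since $q'\tilde y\sim N(0,v(\{l\}))$ and $\|\alpha\|_2\le C$, the term $q'\tilde y\,\alpha'd_{-l}$ contributes at most $C\sqrt{K\tau}$.

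It remains to bound $\xi'd_{-l}$, where $\xi=Z'q$. The vector $\xi$ is $N(0,V)$ and independent of $\mathcal G=\sigma(x_l,y,M_{\{l\}}Z)$.

*Step 2: only stage 1 depends on $\xi$.* The event $\{l\in S_1\}$ belongs to $\mathcal G$. On that event, the Frisch–Waugh theorem makes every later stage, and also $\tilde\beta_{-l}$, a function of $S_1$ and $M_{\{l\}}(y,X_{-l})$. The latter is $\mathcal G$-measurable.

Given $\mathcal G$, the column $x_j$ equals a fixed vector plus $\xi_jq$. Its stage 1 status therefore depends only on $\xi_j$. It changes only on the set $\mathcal Z_j$ of roots of a quadratic, which almost surely has at most two points.

Define $f=d_{-l}$ if $l\in S_1$, $\|d_{-l}\|_\infty\le C\tau$ and $\|d_{-l}\|_1\le CK$, and $f=0$ otherwise. The constants are those of Proposition 1, so $f=d_{-l}$ on $\mathcal E$. Given $\mathcal G$, the function $f$ is constant on cells. By Lemma 1,
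$$f'Vf\le CK\tau,\qquad|(Vf)_j|\le C\tau(1+Km_j).$$

*Step 3: the boundary terms.* Condition on $(x_l,y)$ and integrate over the component of $x_j$ orthogonal to $q$. With $\mathbf n$ the unit normal, the area formula gives
$$E\Big[\sum_{z\in\mathcal Z_j}p_j(z)\,\Big|\,x_l,y\Big]=\int_{\partial\mathcal C(y)}|q'\mathbf n|\,\varphi_{j|x_l,y}\,d(\text{area}).$$
Bound $|q'\mathbf n|$ by one and average over $x_l$ given $y$. This turns the density into $\varphi_{j|y}$, so the unconditional expectation is at most $\Gamma_j$. Lemmas 4 and 2(c) now yield
$$E|f'\xi|\le C\sqrt{K\tau}+C\tau\sum_j\Gamma_j+C\tau K^2\to0.$$
Since $\|x_l\|^2/T=1+O(\tau)$ on $\mathcal E$, equation (5) implies
$$\max_{l\in F}E\Big[\big|\sqrt T(\Sigma d)_l+T^{-1/2}x_l'u\big|\,1_{\mathcal E}\Big]\to0.\tag{6}$$

*Step 4: combining the equations.* Pad $d$ with zeros, so that $d_i=\sum_{l\ge1}\omega_{il}(\Sigma d)_l$. For $l\in F$, use (6) and $\sum_l|\omega_{il}|\le C$. For the other indices, $\sqrt T|(\Sigma d)_l|\le C\lambda$ on $\mathcal E$, and
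$$\lambda\sum_{l\notin F}|\omega_{il}|\le A_T+C\lambda n^{1-\nu}\to0.$$
The same bound shows that $\sum_{l\notin F}\omega_{il}T^{-1/2}x_l'u=o_p(1)$. This proves the expansion. The variance of $\sum_l\omega_{il}x_{lt}$ is $\omega_{ii}$, which gives the normal limit.

Finally, on $\mathcal E$,
$$\frac1{\omega_{ii}}\le\sigma_{ii}(\hat S\setminus\{i\})\le\frac{\mathrm{Var}\big(\sum_{l\in F}\omega_{il}x_{lt}\big)}{\omega_{ii}^2}\to\frac1{\omega_{ii}}.$$
Lemma 3(a) and Proposition 1 then give $T\,\mathrm{se}_i^2\to_p\sigma^2\omega_{ii}$. ∎

### B.5 Proof of Theorem 2

All the vectors $(b,\gamma)$ satisfy Assumption 3 after enlarging $B$ and $K$ by constant factors.

**Sufficiency.** Take any admissible sequence $\gamma_T$. Theorem 1 holds along all sequences, and $D_T\le1$. It is therefore enough to show that $A_T$ and $\tau N_T$ tend to zero in measure as functions of $b$.

The net effect $\theta_j$ is affine in $b$, with slope $\pm\rho_j$ in some coordinate. Hence $\{b:\zeta_j<3c\}$ has measure at most $C\min(1,\tau/\rho_j)$. By (G),
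$$\int A_T\,db\le C\lambda\{G(T^{-1/4})+\tau T^{1/4}\}\to0.$$

Now consider $N_T$. At most $CT^{1/(2\nu)}=o(1/\tau)$ indices have $\rho_j>T^{-1/2}$, and these can be ignored. For the others,
$$\zeta_j=\Lambda_j/s_y(b)+O(1),$$
where $\Lambda_j=\sqrt T|\theta_j(0,\gamma_T)|$ does not depend on $b$. Only indices with $\Lambda_j\asymp c$ can contribute, and there are at most $CK/\tau$ of them. Each contributes at most $C\exp\{-(\Lambda_j/s_y-c)^2/8\}$.

Fix $h\in H$ and $\eta>0$. We have $\partial s_y/\partial b_h=\theta_h/s_y$, and $\theta_h$ has slope one in $b_h$. So the set $\{|\theta_h|\le\eta\}$ has measure at most $C\eta$.

Outside this set, $\Lambda_j/s_y$ is monotone in $b_h$ on each of at most two intervals. Its derivative there is at least $c\eta/C$ in absolute value. Each contribution thus integrates to at most $C/(c\eta)$, and
$$\int_{|\theta_h|>\eta}\tau N_T\,db\le\frac{CK}{c\eta}+o(1)\to0.$$
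Letting $\eta\downarrow0$ completes this direction.

**Necessity.** If (G) fails, then $\lambda G(1/T)\ge2g$ along a subsequence, for some $g>0$. We work along it. For a small fixed $\varepsilon>0$, define
$$U=\{j\le\min(n,T)^{1/8}:\rho_j\le1/T\},\qquad z_j=\mathrm{sign}(\omega_{ij})1\{j\in U\},\qquad\pi=\varepsilon\tau\Sigma_n^{-1}z.$$
Then $U\cap H=\emptyset$, $\|\pi\|_\infty\le C\varepsilon\tau$ and $\|\pi\|_1\to0$. Write $\pi_i=\sum_l\omega_{il}(\Sigma\pi)_l$. The polynomial decay in Lemma 1 gives
$$\sqrt T\pi_i=\varepsilon\lambda G(1/T)+o(1)\ge\varepsilon g.$$

Fix $b\in[-B/2,B/2]^H$ such that every entry of $\Sigma_{HH}b$ is nonzero. Let $\beta^0=(b,0)$ and $\beta^\pm=\beta^0\pm\pi$. The net effects under $\beta^\pm$ are $\Sigma_n\beta^0\pm\varepsilon\tau z$.

For small $\varepsilon$, Lemma 2 shows that, with probability tending to one, $S_1$ contains $H$ and is disjoint from $U$. For $S\supset H$, we have $|\theta_j(S)|\le C\varepsilon\tau\le\varepsilon_0\tau$ for every $j$. Lemma 3(b) therefore gives $\hat S=S_1$.

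The joint law of $y$ and the candidate covariates outside $U$ is *identical* under $\beta^+$ and $\beta^-$. Their covariances agree because $z$ vanishes off $U$. The variances of $y$ agree because $\beta^{0\prime}\Sigma_n\pi=\varepsilon\tau\beta^{0\prime}z=0$. Hence the two laws of $(\hat S,\tilde\beta_i,\mathrm{se}_i)$ differ by $o(1)$ in total variation.

By Lemma 3(a), $\mathrm{se}_i\le C/\sqrt T$ w.h.p. when $i\in\hat S$. Choose a fixed $x>0$ with $Cx\le2\varepsilon g$. Then $(\tilde\beta_i-\beta_i^-)/\mathrm{se}_i\le x$ implies $\tilde\beta_i\le\beta_i^+$. Therefore
$$\Phi(x)-D_T(\beta^-)\le\tfrac12+D_T(\beta^+)+o(1).$$
This holds for almost every $b\in[-B/2,B/2]^H$. The vectors $\pm\pi_{-H}$ are admissible and do not depend on $b$, while $\pi_H\to0$. Integrating over $b$ and applying Fatou's lemma rules out generic validity. ∎

### B.6 Proof of Proposition 2

Some $l\notin H$ has $(\Sigma_{HH}^{-1}\Sigma_{Hl})_i\ne0$. Otherwise row $i$ of $\Sigma_{HH}^{-1}$, padded with zeros, would be row $i$ of $\Sigma^{-1}$.

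Set $\beta_l=T^{-1/2}$ and the rest of $\gamma$ to zero. These laws are contiguous to those at $(b,0)$, so the rule still selects $H$. The omitted variable formula shows that the t-ratio is asymptotically normal with unit variance and mean
$$(\Sigma_{HH}^{-1}\Sigma_{Hl})_i\big/\big\{\sigma\sqrt{(\Sigma_{HH}^{-1})_{ii}}\big\}\ne0.$$
This holds for almost every $b$, so generic validity fails. ∎

### B.7 Proof of Theorem 3

Put $J=\{2,\dots,N+1\}$, $s=\sqrt{1+b^2}$, $\tilde y=y-bx_1$, $g=X'\tilde y/T$ and $S=S_1$. Take $\kappa_0\le1$. The constants $C$ below do not depend on $\kappa$ or $b$. Note that
$$\|\beta_J\|_1\sim\kappa c,\qquad\|\beta_J\|_2=O(\lambda T^{-1/4}).$$

By Lemma 2 and (1), the following hold with probability tending to one:

- $1\in S$, and $S$ has at most $T^{1/4}$ elements outside $J\cup\{1\}$;
- all entries of $g$ and $\Delta$ are at most $C\tau$ in absolute value;
- $\|\Delta_{LL}\|\le C\sqrt\kappa\,T^{-1/4}$ for every $L=S\cup\{j\}$, by the union bound used in Lemma 3.

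The regression of $\tilde y$ on $S$ has coefficient vector $v=(I+\Delta_{SS})^{-1}g_S$. Hence
$$\|v\|_2\le C\sqrt\kappa\,\tau T^{1/4},\qquad\|v-g_S\|_2\le C\kappa\tau.$$

*Stage 2 adds nothing.* For $j\notin S$,
$$T^{-1}x_j'M_Sy=T^{-1}x_j'y-b\Delta_{j1}-\Delta_{jS}v.$$
Since $j$ failed stage 1, this is at most $(s\sqrt\delta+C|b|+C\kappa+o(1))\tau$ in absolute value. Both $T^{-1}x_j'M_Sx_j$ and $T^{-1}y'M_Sy$ are $1+o(1)$. For small $\kappa_0$ it follows that $|t_j(S)|<c^*$. Thus $\hat S=S$ and $T\,\mathrm{se}_1^2\to_p1$.

*The bias.* The normal equation for $x_1$ gives
$$(1+\Delta_{11})\sqrt T(\tilde\beta_1-b)=\sqrt Tg_1-Q+o_p(1),\qquad Q=\sqrt T\sum_{j\in J\cap S}\Delta_{1j}g_j .$$
Here replacing $v$ by $g_S$ and discarding the indices outside $J$ each cost $O(\lambda\tau T^{1/4})=o(1)$. Also $\sqrt Tg_1\to_dN(0,1)$.

For $j\in J$, let $(\xi_j,\eta_j)$ be the coordinates of $x_j$ along the Gram–Schmidt orthonormalisation of $(x_1,u)$. These pairs are i.i.d. $N(0,I_2)$. Put $\mu_j=\sqrt T\beta_j$ and $Z_j=(b\xi_j+\eta_j)/s$.

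Gaussian tail bounds show that, with probability tending to one and uniformly in $j\in J$, the quantities
$$\sqrt T\Delta_{1j}-\xi_j,\qquad\sqrt Tg_j-\mu_j-\eta_j,\qquad t_j(\emptyset)-Z_j-\mu_j/s$$
are all $O(T^{-1/5})$. The largest error comes from $T^{-1/2}x_j'\sum_{l\in J\setminus\{j\}}x_l\beta_l=O(\lambda\|\beta_J\|_2)$. The approximation changes $O_p(NT^{-1/5})$ selection indicators, each affecting $Q$ by $O(\lambda^2/\sqrt T)$. Therefore
$$Q=T^{-1/2}\sum_{j\in J}\xi_j(\mu_j+\eta_j)\,1\{|Z_j+\mu_j/s|>c\}+o_p(1).$$

The summands are independent, and the variance of the scaled sum is $O(N\lambda^2/T)\to0$. We have $E(\xi_j\mid Z_j)=bZ_j/s$ and $E(\xi_j\eta_j\mid Z_j)=b(Z_j^2-1)/s^2$. So, uniformly in $j$, the $j$th summand has mean
$$\Big\{\frac bs\,\mu_j+\frac b{s^2}\Big(c-\frac{\mu_j}s\Big)\Big\}\,\phi\Big(c-\frac{\mu_j}s\Big)+o(1).$$
The $\mu_j$ form a grid of mesh $2c/N$ on $(0,2c]$, and $s<2$. The average of these means is therefore
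$$\frac1{2c}\int_0^{2c}\frac bs\,x\,\phi\Big(c-\frac xs\Big)dx+o(1)\to\frac{bs}2 .$$
Hence $Q\to_p\kappa bs/2$, which gives the stated limit.

If $\limsup K/\lambda>0$, these coefficients are admissible along a subsequence for some small $\kappa$. The limit then holds on an interval of values of $b$, and generic validity fails. If $K=o(\lambda)$, Theorem 2 applies, because $G(\varepsilon)=0$ for $\varepsilon<1$. ∎
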